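\documentclass[12pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\nnz}{\mathrm{nnz}}
\newcommand{\rk}{\operatorname{rank}}

\title{Hardness of Laplacian Systems over $\Z_p$\\ on Cubic Expanders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how much a linear system over $\Z_p$ grows when it is rewritten as the Laplacian system of an unweighted graph. Chen, Gao, Huang, Peng and Wang reduced a system with $N$ non-zeros to a graph of maximum degree $O(\log p)$ with $O(N\log N\log^2p/\log\log p)$ edges.

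For every prime $p$, we reduce a system with at most $n$ equations, at most $n$ unknowns and at most $N$ non-zeros, where $N\ge n$, to a simple $3$-regular expander with
\[
O\Bigl(n\log p+N+\frac{N\log p}{\log(2N\log p/n)}\Bigr)
\]
vertices. The reduction is deterministic, preserves the solution set, and uses a number of arithmetic operations proportional to this bound. The bound is always $O(N\log p)$. It is $O(N)$ when $p\le n^{O(1)}$ and $N\ge n^{1+\delta}$ for a fixed $\delta>0$.

We also prove lower bounds for \emph{local} reductions, which enter the right-hand side and read the solution through integer combinations of bounded $\ell_1$-norm. Our reduction and the earlier one are both local. Such reductions need $\Omega(N\log p)$ edges in the worst case, even if the degree is unrestricted. Among them, our bound is also optimal whenever $n^{1+\delta}\le N\le n^{2-\delta}$.
\end{abstract}

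\tableofcontents

\section{Introduction}
\label{sec:intro}

Fast solvers for sparse linear systems usually rely on one of two kinds of structure. If the graph of the matrix has small separators, nested dissection applies, and it works over every field \cite{AY10}. If the matrix is a graph Laplacian, the system can be solved approximately in nearly linear time on any graph \cite{ST04}, but this is a result about $\R$. Over a finite field, the standard tool for a sparse matrix without separators is Wiedemann's algorithm \cite{Wie86}, whose cost is roughly the dimension times the number of non-zeros.

Chen, Gao, Huang, Peng and Wang \cite{CGHPW} gave a reason for this difference. They proved that any system over $\Z_p$ with $N$ non-zeros reduces to the Laplacian system of an unweighted graph with
\[
O(N\log N\cdot\log^2p/\log\log p)\ \text{ edges and maximum degree }\ O(\log p).
\]
Their theorem leaves open how large the overhead must be. It also says nothing about graphs whose degree is bounded independently of $p$, or about expanders, which are the easiest instances over $\R$.

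In this paper we strengthen their theorem in three ways. Let $n$ bound the numbers of equations and unknowns, and assume $N\ge n$.
\begin{itemize}
\item \textbf{Structure.} For every prime $p$, the graph can be taken to be a simple $3$-regular expander, with a spectral gap that does not depend on $p$. Systems on graphs of maximum degree $2$ are solvable in linear time.
\item \textbf{Size.} The graph has $O(N\log p)$ edges, and the bound improves as the matrix gets denser. For $N\ge n^{1+\delta}$ and $p\le n^{O(1)}$ the overhead is a constant.
\item \textbf{Optimality.} Among local reductions (Definition~\ref{def:sim}), which include that of \cite{CGHPW}, our size bound is tight for $N=\Theta(n)$ with $N\ge 2n$, and for $n^{1+\delta}\le N\le n^{2-\delta}$. This holds for every $p$.
\end{itemize}

The earlier reduction replaces each weighted edge by a unit-weight circuit with the same resistance modulo $p$. That method must spend $\Omega(\log p)$ edges on a typical weight, because the resistance of a circuit with $e$ edges is a ratio of two integers of size at most $2^e$. We instead translate a whole algorithm for matrix--vector multiplication into a resistor network, at constant cost per step. Different entries can then share work.

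\paragraph{Outline}
Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:prelims} fixes definitions. Section~\ref{sec:results} states the results. Section~\ref{sec:signal} encodes a linear system as a directed network and shows that resistors can imitate this network. Section~\ref{sec:hardness} builds the cubic expander. Section~\ref{sec:lower} proves the lower bounds.

\section{Related Works}
\label{sec:related}

\paragraph{Hardness of Structured Linear Systems}
Over $\R$, Kyng and Zhang \cite{KZ20} showed that $2$-commodity Laplacians and planar-embedded truss matrices are as hard as general sparse systems. Ding, Kyng, Probst Gutenberg and Zhang \cite{DKGZ22} showed the same for Laplacians of $2$-complexes. Over $\Z_p$, the best reduction to unweighted low-degree graph Laplacians that we know of is the composition of Theorems 4.1 and 4.5 of \cite{CGHPW}, quoted above. We reuse the first of these theorems for the primes $2$ and $7$. For algorithms on general sparse matrices over finite fields, see \cite{Wie86,CK22}.

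\paragraph{Prescribed Resistances Modulo $p$}
Alon, Buci\'c and Gishboliner \cite[Theorem 3.1]{ABG25} used Selberg's theorem to show that every resistance modulo $p$ is attained by a planar graph on $O(\log p)$ vertices. Chan, Kontorovich and Pak \cite{CKP25} treated prescribed rational resistances in planar graphs. The degree reduction of \cite{CGHPW} can be counted more tightly, since the degrees halve in each round, and this removes its factor $\log N$. Together with \cite{ABG25}, it shows that some unweighted graph of size $O(N\log p)$ exists. That argument gives no way to find the gadgets in time polynomial in $\log p$, does not produce expanders, and cannot go below $\log p$ edges per typical entry.

\paragraph{Linear Circuits and Passive Networks}
Our directed networks are signal-flow graphs in the sense of Mason \cite{Mas53}. The multiplication scheme they carry out is the window method of Straus \cite{Str64}, and the form of our bounds parallels Pippenger's results on addition chains \cite{Pip80}. Our gate is a resistive hybrid with matched ports, a classical device of network theory \cite{Bel68}. The identity we use to analyze it is of the same type as Bass's proof of the Ihara formula \cite{Bas92}. We remove signs with Gremban's double cover \cite{Gre96}, and we make graphs cubic with the pendant pieces used in \cite{ABG25}.

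\paragraph{Determinant Lower Bounds}
Morgenstern \cite{Mor73} bounded the size of linear circuits with small coefficients by means of determinants. M\'esz\'aros \cite[Lemma 9.1]{Mes18} bounded the $p$-rank of the sandpile group of a regular graph by the size of a determinant. Our first lower bound applies this idea at two different primes. The second is a counting argument.

\section{Preliminaries}
\label{sec:prelims}

\subsection{Algebraic Notations}

Throughout, $p$ is a prime and logarithms have base $2$. Matrix equations are over $\Z_p$ unless we say otherwise, and $\nnz(A)$ is the number of non-zero entries of $A$. For an integer matrix $Z$, we write $\rk_\Q Z$ for its rational rank and $\rk_q Z$ for its rank modulo a prime $q$. We write $\mu(Z)$ for the largest absolute value of a minor of $Z$, counting the empty minor as $1$.

Matrices are given as lists of non-zero entries. Running time counts arithmetic operations, including division with remainder, on integers of $O(\log(pN))$ bits.

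\subsection{Graph-Structured Matrix Classes}

The Laplacian $L$ of an unweighted graph is given by $(Ly)_v=\sum_{u\sim v}(y_v-y_u)$. We call $y_v$ the \emph{potential} of $v$ and $y_v-y_u$ the \emph{current} from $v$ to $u$. Thus $(Ly)_v$ is the total current leaving $v$.

\begin{definition}[Cubic expander]
A \emph{cubic $\gamma$-expander} is a simple $3$-regular graph whose Laplacian, over $\R$, has second smallest eigenvalue at least $\gamma>0$. In particular, it is connected.
\end{definition}

We often use the following \emph{path rule}. Take a path of length $\ell$ from $u$ to $v$ whose interior vertices have degree $2$. Then $Ly$ vanishes on the interior exactly when all edges of the path carry the same current $f$, and in that case $y_u-y_v=\ell f$. Conversely, given $y_u,y_v,f$ with $y_u-y_v=\ell f$, there are interior potentials that produce this current.

\subsection{Reduction Between Matrix Classes}

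\begin{definition}[Local simulation]
\label{def:sim}
A \emph{simulation} of $A\in\Z_p^{n_1\times n_2}$ consists of an unweighted graph $G$, with vertex set $V$ and Laplacian $L$, and integer matrices $E\in\Z^{V\times n_1}$ and $D\in\Z^{n_2\times V}$, such that
\[
\{Dy : Ly=Eb\}=\{x: Ax=b\}\qquad\text{for every } b\in\Z_p^{n_1}.
\]
It is \emph{$c$-local} if every column of $E$ and every row of $D$ has $\ell_1$-norm at most $c$.
\end{definition}

A simulation reduces solving $Ax=b$ to solving $Ly=Eb$, and it does the same for deciding solvability. It applies to singular and inconsistent systems as well. The reduction of \cite{CGHPW} from general systems to low-degree Laplacians is a $2$-local simulation: it places $b_i$ and $-b_i$ at two vertices, and it reads $x_j$ as the difference of two potentials.

\section{Our Results}
\label{sec:results}

For $N\ge n\ge1$, put
\[
M(n,N,p)=n\log p+N+\frac{N\log p}{\log(2N\log p/n)}.
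\]
Note that $M(n,N,p)\le 3N\log p$.

\paragraph{Hardness of Cubic Expander Laplacian Systems Over $\Z_p$.}

\begin{theorem}[Hardness for cubic expanders]
\label{thm:main}
There is an absolute constant $\gamma>0$ with the following property. Let $p$ be any prime and let $N\ge n$. Let $A$ be a matrix over $\Z_p$ with at most $n$ rows, at most $n$ columns and at most $N$ non-zeros. Then $A$ has a $2$-local simulation by a cubic $\gamma$-expander with $O(M(n,N,p))$ vertices. It can be constructed deterministically in $O(M(n,N,p))$ time.
\end{theorem}

After deleting zero rows and columns we may take $N=\nnz(A)$. In the language of \cite{CGHPW}, general systems over $\Z_p$ are therefore $f$-reducible to cubic expander Laplacians with $f(\nnz)=O(\nnz\cdot\log p)$, for both the search problem and the decision problem.

Over $\R$, the non-zero eigenvalues of these Laplacians lie in $[\gamma,6]$, so plain Richardson iteration converges at a constant rate. Modulo $p$, the same matrices are as hard as any. Regularity also gives the theorem other readings. Let $W$ be the adjacency matrix of the graph. For $p\ne3$, the matrix $L/3=I-W/3$ is the walk matrix of the simple random walk. For $p=2$, the system $Ly=(I+W)y=Eb$ is the game Lights Out, which is thus as hard on cubic expanders as general linear systems over $\Z_2$, with constant overhead.

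\paragraph{Lower Bounds for Local Simulations.}
A \emph{rescaling} of a square matrix $A$ is a matrix $\Lambda A\Lambda'$, where $\Lambda$ and $\Lambda'$ are invertible diagonal matrices over $\Z_p$. The lower bound allows any degree, any amount of time to find the graph, and a free rescaling.

\begin{theorem}[Size of local simulations]
\label{thm:lower}
Fix an integer $c\ge1$. For every prime $p$ and all $n,N$ with $n\ge2$ and $2n\le N\le n^2$, there is a non-singular $A\in\Z_p^{n\times n}$ with $\nnz(A)\le N$ such that every $c$-local simulation of every rescaling of $A$ has
\[
\Omega_c\Bigl(n\log p+\frac{N\log(pn^2/N)}{\log(n\log p)}\Bigr)
\]
edges.
\end{theorem}

\begin{corollary}[Tight bounds]
\label{cor:tight}
Let $n\ge 2$ and $2n\le N\le n^2$. Let $e^*$ be the least integer such that every $n\times n$ matrix over $\Z_p$ with at most $N$ non-zeros has a $2$-local simulation with at most $e^*$ edges.
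\begin{enumerate}
\item If $N=O(n)$, then $e^*=\Theta(N\log p)$.
\item If $N\ge n^{1+\delta}$ and $pn^2/N\ge n^\delta$ for a fixed $\delta>0$, then
\[
e^*=\Theta_\delta\Bigl(n\log p+N+\frac{N\log p}{\log(n\log p)}\Bigr).
\]
\end{enumerate}
In both cases cubic expanders attain the bound.
\end{corollary}

Theorem~\ref{thm:lower} concerns the size of local simulations only. It does not apply to arbitrary reductions, and it is not a lower bound on running time. We have not closed the gap between the two theorems in all remaining ranges, for example when $N/n$ and $\log p$ are both powers of $\log n$.

\paragraph{Directed Computation with Resistors.}
The difficulty in Theorem~\ref{thm:main} is that current flows both ways, so each part of a resistor network disturbs the parts that feed it. We give a constant-size gate in which these disturbances cancel exactly (Lemma~\ref{lem:gate}). The gate adds or copies signals, but it divides them by $4$. Over $\R$, this loss would make the signal decay exponentially. Modulo an odd prime it is multiplication by a known unit, and we correct for it in advance (Lemma~\ref{lem:straus}). Every gate also has an unused port, which leads to a vertex of potential zero. Joining these vertices by an expander does not change the solutions of $Ax=b$ that the graph encodes (Lemma~\ref{lem:expander}).

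\section{Signal Networks and Resistance Circuits Over $\Z_p$}
\label{sec:signal}

In this section $p$ is odd and $A$ is an $n\times n$ matrix with $\nnz(A)\le N$, where $N\ge n$.

\subsection{Signal Networks}

\begin{definition}[Signal network]
A \emph{signal network} $\Gamma$ is a directed multigraph in which each vertex $v$ has a positive integer \emph{height} $h(v)$. It has $2n$ distinct marked vertices: \emph{sources} $\sigma_1,\dots,\sigma_n$ of in-degree $0$, and \emph{sinks} $\tau_1,\dots,\tau_n$ of out-degree $0$. A \emph{state with input} $b\in\Z_p^n$ is a map $z$ from the vertices to $\Z_p$ such that
\begin{equation}
\label{eq:state}
4^{h(v)}z(v)=b(v)+\sum_{u\to v}z(u)\qquad\text{for all }v.
\end{equation}
Here $b(\sigma_i)=b_i$, $b(v)=0$ at all other vertices, and arcs are counted with multiplicity. The \emph{output} of the state is $(z(\tau_1),\dots,z(\tau_n))$. The network \emph{represents} $A$ if, for every $b$, the outputs of the states with input $b$ are exactly the solutions of $Ax=b$. Its \emph{size} is the number of arcs plus the sum of the heights.
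\end{definition}

Directed cycles are allowed. Put $\lambda(0)=\lambda(1)=1$ and $\lambda(d)=\lceil\log d\rceil$ for $d\ge2$, and let $d^-(v),d^+(v)$ be the in-degree and out-degree of $v$. A network is \emph{admissible} if $h(v)\ge\lambda(d^-(v))+\lambda(d^+(v))$ for all $v$. It is \emph{elementary} if every vertex has height $1$, in-degree at most $2$, out-degree at most $2$, and total degree at most $3$.

\begin{lemma}
\label{lem:straus}
An admissible network that represents $A$ and has size $O(M(n,N,p))$ can be constructed in $O(M(n,N,p))$ time.
\end{lemma}

\begin{proof}
We compute a matrix--vector product by Straus's method, with one table of small multiples for each column and one Horner chain for each row. We then feed the product back into the input. Set
\[
k=\lceil\log p\rceil,\quad \Delta=\frac{Nk}{n},\quad w=\max\Bigl\{2,\Bigl\lfloor\frac{\log\Delta}{8}\Bigr\rfloor\Bigr\},\quad q=4^w,\quad t=\Bigl\lceil\frac{k}{2w}\Bigr\rceil .
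\]
Then $q^t\ge p$, $t\le k$, $q=O(\Delta^{1/4})$ and $w=\Theta(\log 2\Delta)$. Let
\[
F=4^{4w+1}I-A/256 .
\]
Let $\Sigma$ consist of the diagonal positions and the non-zero positions of $A$, so $|\Sigma|\le2N$. Let $r_i\ge1$ and $c_j\ge1$ count the positions of $\Sigma$ in row $i$ and in column $j$. Put
\[
\alpha_j=2w+\lambda(tc_j),\qquad \beta_i=\lambda(r_i)+1 .
\]
For $(i,j)\in\Sigma$, choose digits $a_{ijl}\in\{0,\dots,q-1\}$ with
\begin{equation}
\label{eq:digits}
\sum_{l=0}^{t-1}a_{ijl}\,q^l\equiv q^t\,4^{\alpha_j+\beta_i}F_{ij}\pmod p .
\end{equation}

\paragraph{Construction of $\Gamma$.}
The vertices and their incoming arcs are as follows, for $1\le i,j\le n$, $1\le a<q$ and $0\le l<t$.
\begin{center}
\begin{tabular}{lll}
vertex & height & incoming arcs\\ \hline
$\sigma_j$ & $2$ & none\\
$X_j$ & $4w+1$ & from $\sigma_j$ and from $Y_{j,t-1}$\\
$\tau_j$ & $2$ & from $X_j$\\
$T_{j,a}$ & $\alpha_j$ & $a$ parallel arcs from $X_j$\\
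$U_{i,l}$ & $\beta_i$ & from $T_{j,a_{ijl}}$, for each $(i,j)\in\Sigma$ with $a_{ijl}\neq0$\\
$Y_{i,l}$ & $w$ & from $U_{i,l}$, and from $Y_{i,l-1}$ if $l>0$
\end{tabular}
\end{center}
The vertex $X_j$ has out-degree at most $q^2=2^{4w}$. The vertex $T_{j,a}$ has in-degree less than $2^{2w}$ and out-degree at most $tc_j$. The vertex $U_{i,l}$ has in-degree at most $r_i$. All other in-degrees and out-degrees are at most $2$. So the network is admissible.

\paragraph{Proof that $\Gamma$ represents $A$.}
Write $\xi_j=z(X_j)$. Every directed cycle passes through some $X_j$. Hence, given $b$ and $\xi$, the equations \eqref{eq:state} at the other vertices determine all other values. They give $z(\sigma_j)=b_j/16$, $z(\tau_j)=\xi_j/16$ and $z(T_{j,a})=4^{-\alpha_j}a\,\xi_j$. By \eqref{eq:digits} they also give
\[
z(Y_{i,t-1})=q^{-t}\sum_l q^l z(U_{i,l})
=q^{-t}4^{-\beta_i}\sum_{j:(i,j)\in\Sigma}4^{-\alpha_j}\Bigl(\sum_l a_{ijl}q^l\Bigr)\xi_j=(F\xi)_i .
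\]
The remaining equations, at the vertices $X_i$, read $4^{4w+1}\xi=b/16+F\xi$. This is equivalent to $A(\xi/16)=b$, and $\xi/16$ is the output.

\paragraph{Size and Running Time.}
We charge each arc to its head. By concavity,
\[
\sum_j\lambda(tc_j)\le\sum_j\log(2tc_j)\le n\log(4\Delta).
\]
So the vertices $\sigma_j,X_j,\tau_j,T_{j,a}$ contribute $O(nq^2+nq\log2\Delta)=O(n\sqrt\Delta)$. The vertices $U_{i,l}$ contribute $O(tN)$, because $\beta_i\le r_i+1$. The vertices $Y_{i,l}$ contribute $O(ntw)=O(nk+nw)$. Both $n\sqrt\Delta$ and $nw$ are $O(n\Delta/\log2\Delta)=O(Nk/\log2\Delta)$, and $tN=O(N+Nk/\log2\Delta)$. The total is $O(M(n,N,p))$.

The powers $q^t$, $4^{\alpha_j}$ and $4^{\beta_i}$ are each computed once, by repeated multiplication modulo $p$. The digits take $O(t)$ operations for each position of $\Sigma$. Both costs are within the same bound.
\end{proof}

\begin{lemma}
\label{lem:elementary}
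An admissible network of size $s$ that represents $A$ can be converted, in $O(s)$ time, into an elementary network of size $O(s)$ that represents $A$.
\end{lemma}

\begin{proof}
Replace each vertex $v$ by an in-tree, a path and an out-tree, all made of vertices of height $1$. The in-tree has levels $j=1,\dots,\lambda(d^-(v))$, and level $j$ has $\max\{1,\lceil d^-(v)/2^j\rceil\}$ vertices. The arcs entering $v$ go to level $1$, and each vertex below the last level sends one arc to the next level. We distribute these arcs so that no vertex receives more than two. The last level is a single root.

The out-tree is the mirror image, with $\lambda(d^+(v))$ levels, and the arcs leaving $v$ start at its leaves. Join the root of the in-tree to the root of the out-tree by a directed path with $h(v)-\lambda(d^-(v))-\lambda(d^+(v))$ interior vertices. If $v$ is a source, its in-tree is one vertex, which becomes the new source. If $v$ is a sink, its out-tree is one vertex, which becomes the new sink.

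The new network is elementary, and $v$ is replaced by $O(d^-(v)+d^+(v)+h(v))$ vertices. The replacement is acyclic. From each vertex of level $1$ to each leaf of the out-tree there is exactly one route inside it, and this route has $h(v)$ vertices. So every leaf takes the value that \eqref{eq:state} prescribes for $v$, and the states of the two networks correspond.
\end{proof}

\subsection{Matched Gates}
\label{sec:gate}

Let $\Gamma$ be an elementary network. Give each vertex $v$ four \emph{ports}: two in-ports $v_1,v_2$ and two out-ports $v'_1,v'_2$. Each arc $u\to v$ \emph{matches} an out-port of $u$ with an in-port of $v$. No port is used twice, and a second port is used only if the corresponding first port is used. Unmatched ports are \emph{free}. Since $v$ has total degree at most $3$, at least one of $v_2,v_2'$ is free.

We define matrices indexed by the ports. Let $J$ be the adjacency matrix of the matching. Then $\Pi=J^2$ is the diagonal projection onto the matched ports, and $\Pi J=J$. Let $S$ be block diagonal, with the block
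\[
\begin{pmatrix}0&0&1&1\\0&0&1&-1\\1&1&0&0\\1&-1&0&0\end{pmatrix}
\]
on $(v_1,v_2,v_1',v_2')$ for every $v$. Then $S^2=2I$. Finally, put
\begin{equation}
\label{eq:K}
K=3I+3\Pi-S-4J .
\end{equation}
This is the matrix of a signed resistor network. The ports of a vertex form a $4$-cycle of conductances $1$, with one edge of negative sign. Matched ports are joined by conductance $4$, and each free port has conductance $1$ to ground.

For $b\in\Z_p^n$, let $s_b$ be the vector with entry $b_i$ at the first in-port of $\sigma_i$ and zeros elsewhere. Let $o_i$ be the first out-port of $\tau_i$. All these ports are free.

\begin{lemma}[Gate lemma]
\label{lem:gate}
Let $p\notin\{2,7\}$. For every $b\in\Z_p^n$,
\[
\bigl\{(\phi_{o_i})_{i\le n}: K\phi=8s_b\bigr\}
=\bigl\{\tfrac{32}{7}\,(z(\tau_i))_{i\le n}: z\text{ is a state of $\Gamma$ with input }b\bigr\}.
\]
\end{lemma}

\begin{proof}
Let $R=7I+9\Pi-12J$. We have $(3I-S)(3I+S)=7I$ and $RJ=16J-12\Pi$. Therefore
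\[
K(3I+S)=7I+(3\Pi-4J)(3I+S)=R+(3\Pi-4J)S=R\bigl(I-\tfrac14JS\bigr).
\]
The matrix $3I+S$ is invertible because $p\ne7$. The matrix $R$ is block diagonal. It has the block $(7)$ at each free port, and the block $\left(\begin{smallmatrix}16&-12\\-12&16\end{smallmatrix}\right)$ of determinant $16\cdot7$ at each matched pair. So $R$ is invertible and $Rs_b=7s_b$. Under the invertible substitution $\phi=\frac87(3I+S)\omega$, the system $K\phi=8s_b$ becomes
\begin{equation}
\label{eq:wave}
\omega=s_b+\tfrac14JS\omega .
\end{equation}

Suppose $\omega$ solves \eqref{eq:wave}, and define $z(v)=(\omega_{v_1}+\omega_{v_2})/4$. Then $(S\omega)_{v_1'}=4z(v)$. If $v_2'$ is matched, then $v_2$ is free, so $\omega_{v_2}=0$ and $(S\omega)_{v_2'}=4z(v)$ as well. Hence \eqref{eq:wave} at an in-port $a$ says that
\begin{equation}
\label{eq:inport}
\omega_a=\begin{cases}z(u)&\text{if $a$ is matched with an out-port of $u$,}\\ (s_b)_a&\text{if $a$ is free.}\end{cases}
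\end{equation}
Adding this over the two in-ports of $v$ gives \eqref{eq:state}, so $z$ is a state. The port $o_i$ is free and $s_b$ vanishes there, so $\omega_{o_i}=0$. Thus $\phi_{o_i}=\frac87(S\omega)_{o_i}=\frac{32}7z(\tau_i)$.

Conversely, let $z$ be a state. Define $\omega$ by \eqref{eq:inport} on the in-ports and by $0$ on the out-ports. By \eqref{eq:state}, we have $\omega_{v_1}+\omega_{v_2}=4z(v)$. As before, $S\omega$ equals $4z(v)$ at each matched out-port of $v$, so \eqref{eq:wave} holds at the in-ports. It holds at the out-ports because $S\omega$ vanishes on the in-ports. The previous paragraph, applied to this $\omega$, returns the state $z$.
\end{proof}

\section{Hardness of Solving Cubic Expander Laplacian Systems}
\label{sec:hardness}

We first build a graph of maximum degree $3$ with many vertices to which anything may be attached. We then attach an expander to them. Until the proof of Theorem~\ref{thm:main}, the matrix $A$ is $n\times n$ with $\nnz(A)\le N$ and $N\ge n$.

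\begin{definition}[Anchored simulation]
An \emph{anchored simulation of $A$ of radius $\rho$} consists of a simple graph of maximum degree at most $3$ with Laplacian $L$, a set $U$ of \emph{anchors}, and integer matrices $E,D$. The columns of $E$ and the rows of $D$ have $\ell_1$-norm at most $2$. Anchors have degree at most $2$, and every vertex is within distance $\rho$ of an anchor. Moreover, for all $b$:
\begin{enumerate}
\item[(S)] If $(Ly)_v=(Eb)_v$ for all $v\notin U$, then $ADy=b$.
\item[(C)] If $Ax=b$, then there is a $y$ with $Ly=Eb$, $Dy=x$ and $y_u=0$ for all $u\in U$.
\end{enumerate}
\end{definition}

\subsection{Reduction to Anchored Simulations}

\begin{lemma}
\label{lem:large}
For $p\notin\{2,7\}$, an anchored simulation of $A$ of radius $14$ with $O(M(n,N,p))$ vertices can be constructed in $O(M(n,N,p))$ time.
\end{lemma}

\begin{proof}
By Lemmas~\ref{lem:straus} and~\ref{lem:elementary}, we can build an elementary network $\Gamma$ of size $O(M(n,N,p))$ that represents $\frac{32}7A$. Define the ports and the matrix $K$ as in Section~\ref{sec:gate}. Lemma~\ref{lem:gate} gives
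\begin{equation}
\label{eq:Ksol}
\{(\phi_{o_i})_{i\le n}:K\phi=8s_b\}=\{x:Ax=b\}.
\end{equation}

\paragraph{Construction of $(L,E,D)$.}
Take two vertices $a^+,a^-$ for each port $a$, and add the following edges and paths. All paths have new interior vertices.
\begin{itemize}
\item If $S_{aa'}=1$, join $a^+$ to $a'^+$ and $a^-$ to $a'^-$ by paths of length $4$.
\item If $S_{aa'}=-1$, join $a^+$ to $a'^-$ and $a^-$ to $a'^+$ by paths of length $4$.
\item If $a$ and $a'$ are matched, add the edges $a^+a'^+$ and $a^-a'^-$.
\item If $a$ is free, add an anchor $g_a$ and join it to $a^+$ and to $a^-$ by paths of length $4$.
\end{itemize}
Each unordered pair $\{a,a'\}$ is treated once. Let $Eb$ have the entry $\pm(s_b)_a$ at $a^\pm$ and zeros elsewhere. Let $(Dy)_i=y(o_i^+)-y(o_i^-)$.

The graph is simple. The vertices $a^\pm$ have degree $3$ and all others have degree $2$. Each vertex of $\Gamma$ accounts for $O(1)$ vertices and has a free port. So each $a^\pm$ is within distance $8+4$ of an anchor, and the radius is at most $14$.

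\paragraph{Proof of (S).}
Put $\phi_a=y(a^+)-y(a^-)$. By the path rule, the current along a path of length $4$ is one quarter of the potential difference of its ends. Subtract the equation at $a^-$ from the equation at $a^+$, and multiply by $4$. The two $S$-neighbors of $a$ contribute $2\phi_a-(S\phi)_a$. A matched port contributes $4\phi_a-4(J\phi)_a$ in addition. A free port contributes $\phi_a$ in addition, since the potential of $g_a$ cancels. By \eqref{eq:K}, we obtain $K\phi=8s_b$. Now \eqref{eq:Ksol} gives $ADy=b$.

\paragraph{Proof of (C).}
Given $Ax=b$, choose $\phi$ with $K\phi=8s_b$ and $\phi_{o_i}=x_i$. Put $y(a^\pm)=\pm\phi_a/2$ and $y(g_a)=0$, and fill in the paths by the path rule. Then $(Ly)(a^\pm)=\pm(K\phi)_a/8=\pm(s_b)_a$. The two currents entering $g_a$ are $\phi_a/8$ and $-\phi_a/8$, so they cancel. Hence $Ly=Eb$ and $Dy=x$.
\end{proof}

For the two remaining primes we can afford paths whose length is proportional to $p$.

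\begin{lemma}
\label{lem:small}
For every prime $p$, an anchored simulation of $A$ of radius $O(p)$ with $O(pN)$ vertices can be constructed in $O(pN)$ time.
\end{lemma}

\begin{proof}
We start from the weighted graph of \cite[Theorem 4.1]{CGHPW}. It has vertices $r_i^\pm$ and $c_j^\pm$. For each $A_{ij}\ne0$ and all signs $\epsilon,\eta$, it has an edge $r_i^\epsilon c_j^\eta$ of weight $-\epsilon\eta A_{ij}$. Its Laplacian $\hat L$ satisfies
\[
(\hat Ly)(r_i^\epsilon)=\epsilon\sum_jA_{ij}\bigl(y(c_j^+)-y(c_j^-)\bigr),\qquad
(\hat Ly)(c_j^\eta)=\eta\sum_iA_{ij}\bigl(y(r_i^+)-y(r_i^-)\bigr).
\]
Let $Eb$ be $\pm b_i$ at $r_i^\pm$ and zero elsewhere, and let $(Dy)_j=y(c_j^+)-y(c_j^-)$. Then $\hat Ly=Eb$ implies $ADy=b$. Every solution $x$ of $Ax=b$ arises in this way: take $y(c_j^+)=x_j$ and all other potentials zero.

\paragraph{Construction of $(L,E,D)$.}
Replace each vertex $v$ that has $d$ incident edges by a path of length $2dp$, called its \emph{spine}. The vertices at positions $0,p,\dots,2dp$ are the \emph{nodes} of the spine, numbered $0,\dots,2d$. Node $0$ takes the place of $v$ in $E$ and $D$. Replace each edge $vv'$ of weight $w$ by a path of length $\ell\in\{1,\dots,p-1\}$, where $\ell w\equiv1$. This path joins an unused odd node of the spine of $v$ to an unused odd node of the spine of $v'$.

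For each even node, take a new cycle of length $2p$ and join one of its vertices $a$ to the node. Declare one of the two neighbors of $a$ on the cycle to be an anchor $g$. The resulting graph is simple and has the required degrees, size and radius.

\paragraph{Proof of (S).}
A cycle consists of two paths from $a$ to $g$, of lengths $1$ and $2p-1\equiv-1$. By the path rule, their currents are $y_a-y_g$ and $-(y_a-y_g)$. So the equation at $a$ says that the edge from $a$ to the spine carries no current. Consecutive nodes are joined by a path of length $p\equiv0$, so all nodes of a spine have the same potential. Call it $y_v$. The path that replaces $vv'$ carries the current $w(y_v-y_{v'})$. Adding the equations over the spine of $v$ now gives the equation of $\hat Ly=Eb$ at $v$. Hence $ADy=b$.

\paragraph{Proof of (C).}
Take a solution of $\hat Ly=Eb$ with $Dy=x$. Give the potential $y_v$ to all nodes of the spine of $v$ and to the vertices $a$ attached to them. Give the anchors potential $0$. Fill in the cycles and the paths that replace edges by the path rule. The currents then cancel at every $a$ and every $g$. A path of length $p$ between equal potentials can carry any current. Choose the currents along each spine one after another, so that the equation holds at every node but the last. It then holds at the last node too, by the equation of $\hat Ly=Eb$ at $v$.
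\end{proof}

\subsection{Reduction to Cubic Expanders}

We use two standard results.
\begin{itemize}
\item For every $s\ge2$, the Margulis graph on $\Z_s\times\Z_s$ is an $8$-regular multigraph whose second adjacency eigenvalue is at most $5\sqrt2$ \cite{GG81}, \cite[Theorem 8.2]{HLW06}. Its edges are given by fixed affine maps, so it can be built in $O(s^2)$ time.
\item Let $\theta$ be the minimum of $|\partial W|/|W|$ over non-empty sets $W$ containing at most half the vertices of a $d$-regular multigraph, where $\partial W$ is the set of edges leaving $W$. Let $\lambda_2$ be the second smallest Laplacian eigenvalue. Then $\lambda_2/2\le\theta\le\sqrt{2d\lambda_2}$ \cite[Theorem 4.11]{HLW06}.
\end{itemize}
In particular, the Margulis graph has $\theta\ge(8-5\sqrt2)/2>0.4$.

\begin{lemma}
\label{lem:expander}
For every $\rho$ there is a $\gamma>0$ with the following property. An anchored simulation of $A$ of radius $\rho$ with $m$ vertices can be converted, in $O(m)$ time, into a $2$-local simulation of $A$ by a cubic $\gamma$-expander with $O(m)$ vertices.
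\end{lemma}

\begin{proof}
Let $G_0$ be the given graph and $U$ its set of anchors. Let $X$ be the Margulis graph with $s=\max\{2,\lceil\sqrt{|U|}\,\rceil\}$.

\paragraph{Construction of $G$.}
For each vertex $x$ of $X$, add a path $P_x$ on $9$ vertices. For each edge $xx'$ of $X$ that is not a loop, add an edge between $P_x$ and $P_{x'}$. Use only the first eight vertices of each path for this, each at most once. Join each anchor to the ninth vertex of a path, using different paths for different anchors. The result $G_1$ is simple and has maximum degree at most $3$.

Let $B$ be the graph $K_4$ with one edge subdivided once. To each vertex of $G_1$ of degree $d<3$, attach $3-d$ new copies of $B$, each by an edge to its vertex of degree $2$. The result $G$ is simple and cubic. It has $O(m)$ vertices and is built in $O(m)$ time. Extend $E$ and $D$ by zeros.

\paragraph{Proof that $G$ simulates $A$.}
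Suppose $y$ solves the system of $G$. Adding the five equations of a copy of $B$ shows that its attaching edge carries no current. So $y$ restricts to a solution for $G_1$. The equations at the vertices of $G_0$ outside $U$ are the same in $G_1$ as in $G_0$. Thus (S) gives $ADy=b$.

Conversely, let $Ax=b$ and take $y$ from (C). Give potential $0$ to all the paths $P_x$. Give each copy of $B$ the potential of the vertex to which it is attached. No new edge carries current, so this is a solution for $G$ with $Dy=x$.

\paragraph{Proof of Expansion.}
We partition $V(G)$ into parts $V_x$, one for each vertex $x$ of $X$. Grow a breadth-first forest in $G_0$ from the anchors. The part $V_x$ consists of $P_x$, the tree of the anchor joined to $P_x$ (if there is one), and all copies of $B$ attached to these vertices. Each part is connected and has at most $C$ vertices, where $C$ depends only on $\rho$.

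Let $W$ contain at most half the vertices of $G$, and let $f=|\partial W|$. A part that meets both $W$ and its complement contains an edge of $\partial W$, so at most $f$ parts are split. Let $T$ be the set of $x$ with $V_x\subseteq W$, and let $T'$ be the set of $x$ with $V_x\cap W=\emptyset$. Both sets have at least $|W|/C-f$ elements. Among the edges of $X$ leaving $T$, at most $8f$ end at split parts. At most $f$ end in $T'$, because these correspond to distinct edges of $\partial W$. The expansion of $X$ therefore gives
\[
9f\ge0.4\,(|W|/C-f).
\]
Hence $f\ge|W|/(24C)$, and we may take $\gamma=(24C)^{-2}/6$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Pad $A$ with zero rows and columns to make it $n\times n$. A simulation of the padded matrix gives a simulation of $A$ once we delete the corresponding columns of $E$ and rows of $D$. Apply Lemma~\ref{lem:large} if $p\notin\{2,7\}$, and Lemma~\ref{lem:small} otherwise. In both cases we obtain, in $O(M(n,N,p))$ time, an anchored simulation with $O(M(n,N,p))$ vertices whose radius is bounded by an absolute constant. Lemma~\ref{lem:expander} completes the proof.
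\end{proof}

\section{Lower Bounds for Local Simulations}
\label{sec:lower}

In this section $n\ge2$ and $m=\lfloor n/2\rfloor\ge n/3$. Any simulation of a non-singular $n\times n$ matrix $A$ by a graph with $e$ edges satisfies
\begin{equation}
\label{eq:trivial}
e\ge n .
\end{equation}
Indeed, if $Eb=0$, then $y=0$ solves $Ly=Eb$, so $b=A\cdot0=0$. Thus $E$ has rank $n$ over $\Z_p$. The system $Ly=Eb$ is solvable for every $b$, so $n\le\rk_pL\le e$.

\subsection{A Bound from Minors}

\begin{lemma}
\label{lem:rank}
For every integer matrix $Z$ and every prime $q$,
\[
\rk_qZ\le\rk_\Q Z\le\rk_qZ+\frac{\log\mu(Z)}{\log q}.
\]
Moreover, the Laplacian of a graph with $e$ edges satisfies $\mu(L)\le2^e$.
\end{lemma}

\begin{proof}
The first inequality is clear. Let $r=\rk_\Q Z$, and take an $r\times r$ submatrix with non-zero determinant. Its rank modulo $q$ is at most $\rk_qZ$. By the Smith normal form, $q^{\,r-\rk_qZ}$ divides its determinant. This gives the second inequality.

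For the last claim, write $L=BB^T$, where $B$ is the oriented incidence matrix. It is totally unimodular and has $e$ columns. By the Cauchy--Binet formula, every $r\times r$ minor of $L$ has absolute value at most $\binom er$.
\end{proof}

\begin{lemma}
\label{lem:height}
For every prime $p$ there is a non-singular $A\in\Z_p^{n\times n}$ with $\nnz(A)\le2n$ such that every $c$-local simulation of every rescaling of $A$ has $\Omega_c(n\log p)$ edges.
\end{lemma}

\begin{proof}
For $p<16$, take $A=I$ and use \eqref{eq:trivial}. Otherwise, Bertrand's postulate gives a prime $q$ with $\sqrt p/2\le q\le\sqrt p$. Then $q\ge p^{1/4}$ and $1+q\le p^{3/4}$. Define $A$ by
\[
A^{-1}=\begin{pmatrix}I_m&I_m\\I_m&qI_m\end{pmatrix},
\]
with an extra diagonal entry $1$ if $n$ is odd. This matrix is invertible because $q\not\equiv1\pmod p$. The four blocks of $A$ are also scalar, so $\nnz(A)\le2n$.

Consider a $c$-local simulation, with $e$ edges, of a rescaling of $A$. The inverse of this rescaling has invertible diagonal $m\times m$ blocks $R_{11},R_{12},R_{21},R_{22}$, and
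\begin{equation}
\label{eq:cross}
R_{11}R_{22}=qR_{12}R_{21}.
\end{equation}
Let $E_1,E_2$ be the first two groups of $m$ columns of $E$, and let $D_1,D_2$ be the first two groups of $m$ rows of $D$. For every $u\in\Z_p^m$, the system $Ly=E_ju$ is solvable, and each of its solutions has $D_iy=R_{ij}u$.

For an integer $a\ge0$, consider the integer matrix
\[
Z_a=\begin{pmatrix}
L&0&-E_1&0\\
0&L&0&-E_2\\
D_1&-D_1&0&0\\
-aD_2&D_2&0&0
\end{pmatrix},
\]
acting on vectors $(y_1,y_2,u,v)$. Let $Y$ consist of its first three block rows.

\paragraph{Ranks Modulo $p$.}
On the kernel of $Y$ modulo $p$ we have $R_{11}u=R_{12}v$, $D_2y_1=R_{21}u$ and $D_2y_2=R_{22}v$. By \eqref{eq:cross}, it follows that $D_2y_2=qD_2y_1$ on this kernel. Every $v\in\Z_p^m$ extends to a vector of the kernel, so $D_2y_2$ takes every value in $\Z_p^m$ there. Hence
\[
\rk_pZ_q=\rk_pY,\qquad \rk_pZ_0=\rk_pY+m .
\]

\paragraph{Sizes of Minors.}
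The rows in the third block row have $\ell_1$-norm at most $2c$, and those in the fourth have $\ell_1$-norm at most $(1+a)c$. The last $2m$ columns have $\ell_1$-norm at most $c$. Expand a minor of $Z_a$ along whichever of these rows and columns it contains. What remains are minors of the Laplacian of two disjoint copies of the graph. By Lemma~\ref{lem:rank},
\[
\mu(Z_a)\le(1+a)^m\mu_0,\qquad\text{where }\mu_0=4^e(2c^4)^m .
\]

\paragraph{Comparing the Two Primes.}
We have $Z_0\equiv Z_q\pmod q$. Using Lemma~\ref{lem:rank} at both $p$ and $q$,
\begin{align*}
\rk_pY+m=\rk_pZ_0\le\rk_\Q Z_0
&\le\rk_qZ_q+\frac{\log\mu_0}{\log q}
\le\rk_\Q Z_q+\frac{\log\mu_0}{\log q}\\
&\le\rk_pY+\frac{\log\mu_0+m\log(1+q)}{\log p}+\frac{\log\mu_0}{\log q}.
\end{align*}
So $m\le\frac34m+5\log\mu_0/\log p$. Since $m\le e$ by \eqref{eq:trivial}, we conclude that
\[
m\log p\le20\log\mu_0\le\bigl(40+20\log(2c^4)\bigr)\,e . \qedhere
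\]
\end{proof}

\subsection{A Bound from Counting}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Put $H=N\log(pn^2/N)$. If $H\le360\,n\log p$, then Lemma~\ref{lem:height} already gives the theorem, because $\log(n\log p)\ge1$. So assume $H>360\,n\log p$.

Let $N'=\min\{N-n,m^2\}\ge N/9$. Let $\mathcal F$ be the family of matrices $I+B$, where $B$ has at most $N'$ non-zeros, all in the upper right $m\times m$ corner. These matrices are non-singular and have at most $N$ non-zeros. Also
\[
|\mathcal F|\ge\max\Bigl\{p^{N'},\binom{m^2}{N'}\Bigr\}\ge(pm^2/N')^{N'/2}.
\]
We have $\log(pm^2/N')\ge\max\{1,\log(pn^2/N)-\log9\}\ge\frac15\log(pn^2/N)$. Hence $\log|\mathcal F|\ge H/90$.

Let $e$ be the least integer such that every member of $\mathcal F$ has a rescaling with a $c$-local simulation with at most $e$ edges. In a simulation of a non-singular matrix, isolated vertices can be deleted. Indeed, solvability for all $b$ forces their rows of $E$ to vanish modulo $p$, and uniqueness of $x$ forces their columns of $D$ to vanish modulo $p$. So we may assume that all these graphs have their vertices in $\{1,\dots,2e\}$.

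There are at most $(4e+1)^{2e}$ such edge sets. Each column of $E$ and each row of $D$ is a sum of at most $c$ signed unit vectors, so there are at most $(4e+1)^{2cn}$ pairs $(E,D)$. A simulation determines the non-singular matrix that it simulates, and that matrix is a rescaling of at most $p^{2n}$ matrices. Using \eqref{eq:trivial}, we get
\[
H/90\le(2+2c)\,e\log(4e+1)+2n\log p .
\]
Since $2n\log p<H/180$, this yields $e=\Omega_c(H/\log H)$. Finally, $H\le n^2\log(pn^2)$ gives $\log H=O(\log(n\log p))$.

Thus some member of $\mathcal F$ requires $\Omega_c(H/\log(n\log p))$ edges. Take either this matrix or the matrix of Lemma~\ref{lem:height}, whichever requires more.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:tight}]
In the first case, Theorem~\ref{thm:main} gives $O(N\log p)$ and Theorem~\ref{thm:lower} gives $\Omega(n\log p)$, and these agree.

In the second case $\delta\le1$, so $2N\log p/n\ge(n\log p)^\delta$. Theorem~\ref{thm:main} then gives the upper bound. For the lower bound, note that
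\[
\log(pn^2/N)\ge\max\{\log p,\ \delta\log n\}\ge\frac\delta2(\log p+\log n)\ge\frac\delta4\bigl(\log p+\log(n\log p)\bigr),
\]
and substitute this into Theorem~\ref{thm:lower}.
\end{proof}

\end{document}
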